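# Acceleration of backpropagation by adaptive momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine rates of convergence for the adaptive momentum rule that Agarwal, Klobusicky and Schonfeld analyzed on directed acyclic graph (DAG) networks. The rule rescales the momentum term to a fraction $s$ of the gradient step. We show that for $s$ slightly below $1/2$, and a suitable constant learning rate, it accelerates. Consider a quadratic error with condition number $\kappa$ whose largest eigenvalue is at least twice the next, and take norms over all weights. The convergence factor is then $1-\Theta(\kappa^{-1/2})$ from almost every initial point, although it is $1-O(\kappa^{-1})$ from some points. The result carries over to nondegenerate minima of DAG networks. For norms taken over blocks of weights, we find the stability criterion for the underlying oscillation. It gives Polyak's rate for one block, and the rate of gradient descent when each weight is its own block.

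## 1 Introduction

Momentum is added to backpropagation to make it faster. On a quadratic error with condition number $\kappa$, Polyak's heavy ball method [9] improves the convergence factor from $(\kappa-1)/(\kappa+1)$ to $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For large $\kappa$, this requires a momentum coefficient close to one.

Several convergence proofs for nonlinear networks use a different rule, in which the momentum term always has $s$ times the length of the gradient step. Zhang, Wu and Zheng [13] treated networks without hidden layers, and Wu et al. [12] added one hidden layer. Agarwal, Klobusicky and Schonfeld [1] covered all DAG architectures, for every $s<1$ and a sufficiently small learning rate. These are statements of convergence, and they leave open whether the rule retains the speed for which momentum was introduced.

There is reason to expect that it does not. Each update is a gradient step with relative error $s$. The worst-case theory of such steps gives the factor $(\kappa_s-1)/(\kappa_s+1)$, where $\kappa_s=\kappa(1+s)/(1-s)$ [5, 10]. It also requires $\eta\lambda_1\le 2/(1+s)$, where $\eta$ is the learning rate and $\lambda_1$ the largest curvature [11]. Moreover, during smooth descent the effective momentum coefficient is only $s/(1+s)$. Other adaptive rules have been designed specifically to recover the optimal parameters. For example, Hu et al. [6] estimate them from ratios of residuals, and prove the accelerated rate for an idealized version that uses spectral radii.

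We show that the rule accelerates, with norms taken over all weights, when $s\approx1/2$ and $\eta\lambda_1\approx4$. This learning rate is about three times the worst-case limit, and every step still lies within $30^\circ$ of steepest descent. The weights fall into a slowly decaying oscillation along the top eigenvector of the Hessian. This oscillation dominates both norms in the momentum coefficient and holds the coefficient near one. All other directions then follow a well-tuned heavy ball method. Oscillation along extreme eigenvectors is familiar from steepest descent [2] and from training at the edge of stability [4]. Here it is the source of the acceleration.

Our main result, Theorem 1, shows that the oscillation takes over from almost every initial point when the top eigenvalue is separated by a factor of two. Theorem 2 gives its local stability for any separation and any choice of norms, and Theorem 3 transfers both results to networks. The key estimate is Lemma 2, which shows that the top mode gains on the remaining modes whenever gradient and momentum are misaligned.

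## 2 Adaptive momentum for networks with skip connections

In this section we describe the iteration and state our results. The proofs are given in Section 4.

### 2.1 DAG architecture and backpropagation

As in [1], the layers $0,\dots,L$ have outputs $H_0=x$ and $H_j=g\big(\sum_{i<j}H_iv_{(i,j)}\big)$. We collect the matrices $v_{(i,j)}$ into a vector $v\in\mathbb R^N$, $N\geq 2$, and write $E(v)$ for half the total squared error on the training set.

Partition the weights into blocks. With $d_k=v_k-v_{k-1}$ and $d_0=0$, each block $\mathcal B$ is updated by

$$
d_{k+1}^{\mathcal B}=-\eta\nabla_{\mathcal B}E(v_k)+s\eta\,\frac{\|\nabla_{\mathcal B}E(v_k)\|}{\|d_k^{\mathcal B}\|}\,d_k^{\mathcal B}. \tag{2.1}
$$

The last term is omitted when $d_k^{\mathcal B}=0$. The indices in [1] suggest one block per weight, while its use of Frobenius norms suggests one block per matrix. In [13] there is a single weight vector. We allow every partition.

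### 2.2 Acceleration of backpropagation

**Assumption 1.**

1. $E$ is $C^2$ near a stationary point $v^*$, and $A=\nabla^2E(v^*)$ has eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_N>0$.
2. A unit eigenvector $\varphi$ for $\lambda_1$ has a nonzero part in every block.
3. There is a single block, and $\lambda_2\le\lambda_1/2$.

Let $\kappa=\lambda_1/\lambda_N$. We replace $(s,\eta)$ by parameters $(r,\rho)$, defined by

$$
r=\frac{s}{1-s},\qquad \eta\lambda_1=(1+r)(1+\rho),
$$

and assume throughout that $0\le r<\rho<1$. We say that a run *locks* if

$$
\frac{\|v_{k+1}-v^*\|}{\|v_k-v^*\|}\to\rho
\qquad\text{and}\qquad
(-1)^k\frac{v_k-v^*}{\|v_k-v^*\|}\to\pm\varphi .
$$

**Theorem 1.** *There are absolute constants $\varepsilon\in(0,1)$ and $C>0$ with the following property. Let $E(v)=\frac12\langle v,Av\rangle$ satisfy Assumption 1, and suppose that*

$$
r\ge1-\varepsilon,\qquad \eta\lambda_N\ge(1-r)(1-\rho)+\varepsilon^{-2}(1-\rho)^2. \tag{2.2}
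$$

*Then every run with $\langle v_0,\varphi\rangle\ne0$ locks. With $\Omega=\|v_0\|/|\langle v_0,\varphi\rangle|$, it satisfies*

$$
\|\nabla E(v_k)\|\le(2k\Omega)^C\rho^k\,\|\nabla E(v_0)\|,\qquad k\ge1. \tag{2.3}
$$

Condition (2.2) holds for $r=1-\varepsilon/\sqrt\kappa$ and $\rho=1-\varepsilon/(2\sqrt\kappa)$. If $v_0$ has a uniformly random direction, then $\Omega\le N$ with probability $1-O(N^{-1/2})$. The gradient is then reduced by a factor $\delta$ within $O(\sqrt\kappa\log(\kappa N/\delta))$ iterations.

**Remark.** Some initial points must be excluded. If $\kappa>6$ and $v_0$ is an eigenvector for $\lambda_N$, every step after the first multiplies $v_k$ by $1-(1+s)\eta\lambda_N\ge1-6/\kappa$. A worst-case analysis therefore cannot detect the acceleration.

For general blocks, let $P$ be the orthogonal projection onto the span of the block parts of $\varphi$.

**Theorem 2.** *Under parts (1) and (2) of Assumption 1, suppose that*

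$$
\eta A-(1-\rho)\big[(1-r)I+2rP\big]\ \text{ is positive definite.} \tag{2.4}
$$

*Then there is $\delta>0$ such that a run locks if, at some iteration, $0<\|v_k-v^*\|<\delta$ and the directions of $v_k-v^*$ and $d_k$ are both within $\delta$ of $\varphi$, or both within $\delta$ of $-\varphi$. If the matrix in (2.4) has a negative eigenvalue, the direction of the locked oscillation is linearly unstable.*

**Theorem 3.** *Assume parts (1) and (2) of Assumption 1, and let $\langle w,\varphi\rangle\neq0$.*

*(a) If part (3) and (2.2) hold, the run from $v^*+tw$ locks for all sufficiently small $t>0$.*

*(b) If only (2.4) holds, the same is true when momentum is omitted during the first $k_0$ steps, for any fixed, sufficiently large $k_0$.*

## 3 Examples

### 3.1 Choice of blocks and rate of convergence

Let $K_*$ be the infimum of $K=(1+\rho)/(1-\rho)$ over parameters satisfying (2.4), and set $\kappa_P=\lambda_1\|PA^{-1}P\|$. Condition (2.4) is equivalent to

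$$
\lambda_1\big\|(1-r)A^{-1}+2rA^{-1/2}PA^{-1/2}\big\|<(1+r)K. \tag{3.1}
$$

The left side lies between $\max\{(1-r)\kappa,(1+r)\kappa_P\}$ and $(1-r)\kappa+2r\kappa_P$. Also, $(1+r)/(1-r)$ increases to $K$ as $r\uparrow\rho$. Hence

$$
\max\{\sqrt\kappa,\kappa_P\}\le K_*\le\sqrt\kappa+\kappa_P .
$$

For a single block, the left side of (3.1) is $\max\{(1-r)\kappa,1+r\}$. Thus $K_*=\sqrt\kappa$, which is exactly Polyak's rate. For one block per weight, $P=I$ and $K_*=\kappa$, so locking gains nothing over optimally tuned gradient descent.

For one block per matrix, a DAG network has $m\le L(L+1)/2$ blocks. If the eigenvectors other than $\varphi$ are oriented uniformly at random in $\varphi^\perp$, bounding the norm by the trace gives

$$
\mathbb E\,\kappa_P\le1+\frac{m-1}{N-1}\sum_{i\ge2}\frac{\lambda_1}{\lambda_i}.
$$

In this model, a bounded number of blocks preserves acceleration whenever the average of $\lambda_1/\lambda_i$ is $O(\sqrt\kappa)$.

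### 3.2 Separation of the top eigenvalue

At a minimum with zero error, $A=\sum_p\nabla y^p(\nabla y^p)^T$, where $y^p$ is the scalar output for input $x^p$. If the inputs cluster around a point where this gradient is nonzero, then $\lambda_2/\lambda_1$ is small.

For instance, take one hidden node and one skip connection, so that $y=\tanh(v_{(0,2)}x+v_{(1,2)}\tanh(v_{(0,1)}x))$, with $v_{(0,1)}v_{(1,2)}\ne0$. The three components of $\nabla y$ are linearly independent analytic functions of $x$. Every interval therefore contains three inputs for which $A$ is positive definite. A short interval around $x=1$, with targets produced by the network, satisfies Assumption 1 for a single block.

The separation can also be arranged for any positive definite quadratic error. Given an upper bound $\Lambda\ge\lambda_1$, append one uncoupled weight $w$, initially nonzero, with error $\Lambda w^2$. The top eigenvalue is then known exactly, and Theorem 1 applies with condition number $2\Lambda/\lambda_N$.

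## 4 Proof of acceleration

### 4.1 Notation and conventions

We take $v^*=0$, and write

$$
c=1+r,\qquad B=\eta A,\qquad \ell=c(1+\rho),\qquad M=\ell I-B.
$$

Sections 4.1–4.3 use the hypotheses of Theorem 1. The constant $C$ may increase from line to line. Both $C$ and the constants in $O(\varepsilon)$ are absolute, and $\varepsilon$ is taken sufficiently small.

Let $q_k=Bv_k$. At an iteration $k\ge1$, set

$$
u=\frac{d_k}{\|d_k\|},\qquad G=\frac{q_k}{\|d_k\|},\qquad h=\frac{q_{k-1}}{\|d_k\|}+cu .
$$

Subscripts on $u,G,h$ denote coordinates in an orthonormal eigenbasis beginning with $\varphi$. Define scalars $\beta,\omega,n,\alpha,\xi$ by

$$
\|G\|=c\rho\beta,\qquad \langle G,u\rangle=(1-2\omega)\|G\|,\qquad n=1+4rc\,\omega,
$$

$$
G_1/u_1=c\rho+\xi=\rho(\alpha+r\beta).
$$

The momentum coefficient is $r\rho\beta$, and $\omega\in[0,1]$ measures the misalignment of gradient and momentum. The locked oscillation has $\alpha=\beta=1$ and $\omega=\xi=0$. A prime denotes the value at iteration $k+1$.

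The following computations assume $u_1\ne0$ and $-1/5\le\xi\le1$, which Lemma 1 verifies by induction. From (2.1), $d_{k+1}=\|d_k\|(r\rho\beta u-G)$. Therefore

$$
\|d_{k+1}\|=\rho\beta\sqrt n\,\|d_k\|,\qquad
\langle d_{k+1},\varphi\rangle=-\rho\alpha\langle d_k,\varphi\rangle,\qquad
\xi'=r\Big(1-\frac\beta\alpha\Big), \tag{4.1}
$$

where the last formula requires $\alpha\neq0$. With $\hat G=G/\|G\|$, we also have $u'=(ru-c\hat G)/\sqrt n$ and $h'=rc(u-\hat G)/\sqrt n$, so

$$
\|h'\|^2=\frac{4r^2c^2\omega}{n},\qquad \langle h',u'\rangle=\frac{2rc(r+c)\omega}{n}. \tag{4.2}
$$

At $k=1$ we have $h=ru$. Since $2rc/(r+c)\le4/3$, every iteration satisfies

$$
\|h\|^2\le\tfrac43\langle h,u\rangle. \tag{4.3}
$$

The identity $G=h+(B-cI)u$ gives

$$
h_1=\xi u_1,\qquad G_i=h_i-\mu_iu_i,\quad \mu_i=c-\eta\lambda_i\in[0,2]\quad(i\ge2), \tag{4.4}
$$

where we used $\lambda_2\le\lambda_1/2$. Thus $h,G,\alpha,\beta$ are bounded by absolute constants, and

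$$
\|G\|=2\beta+O(\varepsilon),\qquad \alpha+\beta=2+\xi+O(\varepsilon).
$$

Next, let $a=h-\xi u$ and $b=(c\rho+\xi)u-G$. These vectors lie in $\varphi^\perp$, and $a+b=Mu$. Let $Q$ be the inverse of $M$ on $\varphi^\perp$. Since $\langle b,Qb\rangle-\langle a,Qa\rangle=\langle b-a,u\rangle$, we may define

$$
\theta=\langle a,Qa\rangle-\langle a,u\rangle=\langle b,Qb\rangle-\langle b,u\rangle. \tag{4.5}
$$

The resolvent weight $Q$ was suggested by Uhlenbeck's integrals for the Neumann system; see [8].

The spectrum of $Q$ lies in $[\frac14,\frac12+O(\varepsilon)]$. The first expression in (4.5), together with (4.3), gives $\theta\le\xi+\frac12\xi^2-(\frac13+\xi)\langle h,u\rangle+O(\varepsilon)$. The second gives $\theta\ge\frac14\|b-2u\|^2-1$. Hence

$$
\tfrac14\|G-\xi u\|^2-1-O(\varepsilon)\le\theta\le\xi+\tfrac12\xi^2+O(\varepsilon). \tag{4.6}
$$

### 4.2 Estimates on the top mode

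**Lemma 1.** *At every iteration $k\ge1$ we have $u_1\ne0$ and $\alpha\ge\frac67-O(\varepsilon)$, and one of the following holds:*

- *(A) $0\le\xi\le1$, in which case $\beta\le\frac87\alpha$;*
- *(B) $-\frac17\le\xi<0$, in which case $\beta\le1+O(\varepsilon)$;*
- *(C) $-\frac15\le\xi<-\frac17$ and $\omega_{k-1}>\frac12$, in which case $\beta\le0.78$.*

*Proof.* At $k=1$ we have $u_1\neq0$ and $\xi=r$. In each case we derive the bounds on $\beta$ and $\alpha$, and show that the next iteration falls under one of the cases. Once $\alpha>0$ is known, (4.1) gives $u_1'\ne0$ and $\xi'\le1$.

In case (A), (4.3) gives

$$
\|G\|^2\le\sum_i\big(G_i^2-2h_i^2+\tfrac83h_iu_i\big).
$$

For $i\ge2$, we insert (4.4) and maximize over $h_i$. This bounds the summand by $[\mu_i^2+(\frac43-\mu_i)^2]u_i^2\le\frac{40}9u_i^2$. For $i=1$, the coefficient of $u_1^2$ is, up to $O(\varepsilon)$,

$$
(2+\xi)^2-2\xi^2+\tfrac83\xi=\tfrac{17}{15}(2+\xi)^2-\tfrac8{15}(1-2\xi)^2 .
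$$

Since $\frac{40}9<\frac{68}{15}$, we obtain $\beta^2\le\frac{17}{60}(\alpha+\beta)^2+O(\varepsilon)$. As $\frac{17}{60}<(\frac8{15})^2$, it follows that $\beta\le\frac87\alpha$. Thus $\alpha\ge\frac{14}{15}-O(\varepsilon)$ and $\xi'\ge-\frac17$.

In cases (B) and (C), we use (4.3) in the form

$$
\|G\|^2+\|h\|^2\le\sum_i\big(G_i^2-2h_i^2+4h_iu_i\big).
$$

For $i\ge2$ the summand is at most $[\mu_i^2+(2-\mu_i)^2]u_i^2\le4u_i^2$. For $i=1$ it is $(4+8\xi-\xi^2+O(\varepsilon))u_1^2$. Therefore

$$
4\beta^2+\|h\|^2\le4+O(\varepsilon). \tag{4.7}
$$

In case (C), (4.2) gives $\|h\|^2\ge\frac85-O(\varepsilon)$. Hence $\beta\le0.78$, $\alpha>1$, and $\xi'>0$.

In case (B), (4.7) gives $\beta\le1+O(\varepsilon)$ and $\alpha\ge\frac67-O(\varepsilon)$. Thus $\xi'\ge-\frac16-O(\varepsilon)\geq-\frac15$, which suffices if $\omega>\frac12$. If $\omega\le\frac12$, then $\|G-\xi u\|^2\ge\|G\|^2+\xi^2$, and (4.6) yields $\|G\|^2\le(2+\xi)^2+O(\varepsilon)$. This means $\beta\le\alpha+O(\varepsilon)$, so $\xi'\ge-O(\varepsilon)\ge-\frac17$. ∎

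We measure the top mode by $W_k=f_ky_k^2$, where $y_k=|\langle d_k,\varphi\rangle|$ and

$$
f=p_0+p_1\xi-\theta,\qquad p_1=\frac{r+\rho}{r(1+\rho)},\qquad p_0=\frac{r+\rho+p_1(\rho-r)}2 .
$$

Both $p_0$ and $p_1$ equal $1+O(\varepsilon)$, so (4.6) gives $\frac13\le f\le4$. We also set

$$
\Gamma=\min\Big\{\max(1,\beta),\ \frac1{1-\omega}\Big\}\ge1,
$$

with $1/0=\infty$.

**Lemma 2.** *There is an absolute constant $c_0>0$ such that*

$$
W_{k+1}\ge\rho^2\,\Gamma\exp\big(c_0\omega-C\varepsilon|\beta-1|\big)\,W_k .
$$

*Proof.* By (4.1), $W_{k+1}/W_k=\rho^2\alpha^2f'/f$. We estimate this ratio in three steps.

*(1) (A recurrence for $f$.)* The formulas for $h'$, $u'$ and $\xi'$ give $a'=rb/(\rho\alpha\sqrt n)$. Since $r<\rho$, (4.5) yields

$$
n\alpha^2\langle a',Qa'\rangle\le\theta+\langle b,u\rangle=\theta+\rho(\alpha-\beta)+2c\rho\beta\omega .
$$

Substituting this and (4.2) into $\theta'=\langle a',Qa'\rangle-\langle h',u'\rangle+\xi'$, we obtain

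$$
n\alpha^2f'\ge f+S_0+\omega S_1, \tag{4.8}
$$

where

$$
\begin{aligned}
S_0&=p_0(\alpha^2-1)+(p_1-1)r\alpha(\alpha-\beta)-p_1\xi-\rho(\alpha-\beta),\\
S_1&=4rc\big[p_0\alpha^2+(p_1-1)r\alpha(\alpha-\beta)\big]+2rc(r+c)\alpha^2-2c\rho\beta .
\end{aligned}
$$

Recall that $\xi=\rho[(\alpha-1)+r(\beta-1)]$. The choice of $p_0$ and $p_1$ cancels the terms of $S_0$ that are linear in $\alpha-1$ and $\beta-1$. This leaves

$$
S_0=p_0(\alpha-1)^2+(p_1-1)r(\alpha-1)(\alpha-\beta)\ge-C\varepsilon|\beta-1| .
$$

*(2) (A lower bound for $S_1/f$.)* We have $S_1=20\alpha^2-4\beta+O(\varepsilon)$. Up to $O(\varepsilon)$,

$$
\tfrac14\|G-\xi u\|^2=\tfrac14(2+\beta-\alpha)^2+2\beta\xi\omega\ge1+\beta-\alpha+2\beta\xi\omega .
$$

By (4.6), $f\le2\alpha-1-2\beta\xi\omega+O(\varepsilon)$.

In case (A), it follows that

$$
S_1-15f\ge20\alpha^2-\tfrac{242}7\alpha+15-O(\varepsilon)>0,
$$

because $(242/7)^2<1200$. In cases (B) and (C),

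$$
S_1-10f\ge20\alpha^2-20\alpha+10-4\beta(1+5|\xi|)-O(\varepsilon)\ge\tfrac{370}{49}-\tfrac{48}7-O(\varepsilon)>0 .
$$

Let $j=15$ in case (A) and $j=10$ otherwise. Since $n\le1+8\omega$, (4.8) gives

$$
\frac{\alpha^2f'}{f}\ge J-C\varepsilon|\beta-1|,\qquad J=\frac{1+j\omega}{1+8\omega}.
$$

*(3) (Comparison with $\Gamma$.)* It remains to show that $J/\Gamma\ge\exp(c_0\omega)$.

In case (A) with $\omega\le\frac13$, we have $J/\Gamma\ge J(1-\omega)\ge(1+9\omega)/(1+8\omega)$. For $\omega\ge\frac13$, we have $J\ge\frac{18}{11}$, while $\Gamma\le\frac85+O(\varepsilon)$ because $\beta\le\frac8{15}(\alpha+\beta)$.

In cases (B) and (C) with $\omega\le\frac1{20}$, we have $J(1-\omega)\ge(1+8.5\,\omega)/(1+8\omega)$. For $\omega\ge\frac1{20}$, we have $J\ge\frac{15}{14}$, while $\Gamma\le1+O(\varepsilon)$. Each of these four bounds gives the claim. ∎

### 4.3 Estimates on the remaining modes

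Quadratic Lyapunov functions are a standard tool for constant momentum [3, 7]. We use one that vanishes on the locked oscillation. With $\gamma=2\rho/(\rho+r)>1$, let

$$
F(v,w)=\|w+\rho v\|^2-\gamma\langle w,Mv\rangle,\qquad V_k=F(v_{k-1},v_k).
$$

Since $(1+\rho)v=(Mv+Bv)/c$, completing the square shows that for any vector $m$,

$$
F(v,v-Bv+m)=\|m-sBv+z\|^2+R(v). \tag{4.9}
$$

Here, with $\nu=(1-r)(1-\rho)$,

$$
z=\frac{r(1-\rho)}{c(r+\rho)}Mv,\qquad R(v)=\frac{\gamma^2}4\langle Mv,(B-\nu I)v\rangle .
$$

By (2.2), $R$ is positive definite on $\varphi^\perp$, and so $V_k\ge0$. Writing $\perp$ for the projection onto $\varphi^\perp$, we have

$$
\|z\|^2\le(1-\rho)^2\langle v,Mv\rangle\le4\varepsilon^2R(v),\qquad \|(Bv)_\perp\|^2\le CR(v). \tag{4.10}
$$

For the last bound, note that $M\ge I$ on $\varphi^\perp$, and that each eigenvalue $\lambda\le2$ of $B$ there satisfies $\lambda^2\le2(\lambda-\nu)^2+2\nu^2\le6(\lambda-\nu)$.

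**Lemma 3.** *For every $k\ge1$,*

$$
V_{k+1}\le\rho^2\big(\Gamma+C\varepsilon|\beta-1|\big)V_k,\qquad \omega_k\le C\,V_{k+1}/W_{k+1}.
$$

*Proof.* We first take a heavy ball step with coefficient $r\rho$. Let

$$
\bar m=r\rho d_k,\qquad \bar v=v_k-q_k+\bar m,\qquad \bar V=F(v_k,\bar v).
$$

Put $Y=\bar v+\rho v_k$ and $Y_-=v_k+\rho v_{k-1}$. Then $Mv_k=Y+rY_-$ and $\bar v-\rho^2v_{k-1}=Y-\rho Y_-$, so

$$
\bar V-\rho^2V_k=\big\langle Y-\rho Y_-,\,Y+\rho Y_--\gamma(Y+rY_-)\big\rangle=-(\gamma-1)\|Y-\rho Y_-\|^2\le0 .
$$

The actual momentum term is $m=\beta\bar m$, and it has norm $s\|q_k\|$. Define

$$
X=\|m-sq_k\|^2=4\omega\|m\|^2,\qquad
\bar X=\|\bar m-sq_k\|^2=\Big[\frac{4\omega}\beta+\Big(1-\frac1\beta\Big)^2\Big]\|m\|^2 .
$$

The bracket is at least $4\omega/\beta$. Minimizing over $1/\beta$ shows that it is also at least $4\omega(1-\omega)$. Thus $X\le\Gamma\bar X$.

From (4.9), (4.10) and the Cauchy–Schwarz inequality,

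$$
\bar X\le(1+4\varepsilon^2)\bar V,\qquad X\le(1+4\varepsilon^2)V_{k+1}. \tag{4.11}
$$

Since $z\in\varphi^\perp$, we also have $|\langle\bar m,z\rangle|\le(\bar X^{1/2}+\|(q_k)_\perp\|)\|z\|\le C\varepsilon\bar V$. Using $0\le\Gamma-1\le|\beta-1|$, we conclude that

$$
V_{k+1}-\bar V=X-\bar X+2(\beta-1)\langle\bar m,z\rangle\le\big(\Gamma-1+C\varepsilon|\beta-1|\big)\bar V .
$$

This proves the first claim. The second follows from (4.11), because $\|q_k\|\ge(c\rho+\xi)y_k\ge y_k$ and $W_{k+1}\le Cy_k^2$. ∎

### 4.4 Stability of the locked oscillation

*Proof of Theorem 2.* Let $\Phi(v,d)=(v+d',d')$ denote the update (2.1) for the error $\frac12\langle v,Av\rangle$. This map is odd and positively homogeneous. By part (2) of Assumption 1, it is smooth near $p=(\varphi,(1+1/\rho)\varphi)$, and $\Phi(p)=-\rho p$. Differentiating each block at $p$ gives the linearized update

$$
d'=-(I-sP)Bv+r\rho(I-P)d,\qquad v'=v+d' .
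$$

Both $B$ and $P$ preserve $\mathbb R\varphi$ and $\varphi^\perp$. Along $\varphi$, the eigenvalues of the linearization are $-\rho$ and $0$. Since $(I+rP)(I-sP)=I$, a number $\sigma\ne0$ is an eigenvalue exactly when

$$
\mathcal T(\sigma)=\sigma(\sigma-1)(I+rP)+\sigma B-r\rho(\sigma-1)(I-P)
$$

is singular. We have $\mathcal T(-\rho)=\rho M$ and $\mathcal T(1)=B$, while $\mathcal T(\rho)$ is $\rho$ times the matrix in (2.4).

Assume (2.4), and let $w$ be a complex unit vector orthogonal to $\varphi$. Then $w^*\mathcal T(\sigma)w$ is a real quadratic in $\sigma$ with positive leading coefficient. It is positive at $\pm\rho$, and the product of its roots lies in $[0,r\rho]\subset[0,\rho^2)$. Both roots therefore have modulus less than $\rho$. Taking $w$ to be a null vector shows that all eigenvalues other than the simple eigenvalue $-\rho$ lie in $|\sigma|<\rho$.

The map $\Psi=-\Phi/\|\Phi\|$ of the unit sphere fixes $\hat p=p/\|p\|$. Its derivative there has eigenvalues $-\sigma/\rho$, where $\sigma$ ranges over these other eigenvalues. In a chart with a suitable norm, $\Psi$ is thus a strict contraction of a small ball $U$ around $\hat p$. We may also assume that $\|\Phi\|\le(1+\rho)/2$ on $U$.

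For fixed $d$, the update (2.1) is $(1+s)\eta$-Lipschitz in the gradient. The true update of a state $S=(v,d)$ is therefore $\Phi(S)+o(\|S\|)$. A sufficiently small state with direction in $\pm U$ consequently keeps its direction in $\pm U$, with alternating sign, and decays geometrically. The relative perturbations then tend to zero, so the signed directions converge to $\hat p$ and the run locks. The state described in the theorem has direction in $\pm U$ after one step, since $\Phi$ depends on $d$ only through the directions of its blocks.

Finally, suppose that $\mathcal T(\rho)$ has a negative eigenvalue. Since $\mathcal T(1)$ is positive definite, $\mathcal T(\sigma)$ is singular for some $\sigma\in(\rho,1)$. The derivative of $\Psi$ at $\hat p$ then has an eigenvalue of modulus greater than one. ∎

### 4.5 Proof of convergence

*Proof of Theorem 1.* Let

$$
Z_k=\frac{V_k}{W_k},\qquad T_k=\sum_{j=1}^{k-1}\omega_j,\qquad \Sigma_k=\sum_{j=1}^{k-1}|\beta_j-1| .
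$$

Initially, $Z_1\le C\Omega^2$ and $\|d_1\|\le\Omega y_1$. The factor $\Gamma$ cancels between Lemmas 2 and 3, and we obtain

$$
Z_k\le C\Omega^2\exp(-c_0T_k+C\varepsilon\Sigma_k),\qquad
y_k\ge C^{-1}\rho^{k-1}y_1\exp(-C\varepsilon\Sigma_k). \tag{4.12}
$$

We first bound $\Sigma_k$. The inequality $\langle u,Mu\rangle\ge0$ reads $c\rho\beta(1-2\omega)\le c\rho+\langle h,u\rangle$. With (4.2), it gives

$$
\sum_{j<k}(\beta_j-1)_+\le C(1+T_k).
$$

From (4.1),

$$
y_k\le\|d_k\|\le\rho^{k-1}\|d_1\|\exp(4T_k)\prod_{j<k}\beta_j . \tag{4.13}
$$

Comparing with (4.12) shows that $-\sum_{j<k}\log\beta_j\le4T_k+\log(C\Omega)+C\varepsilon\Sigma_k$. We now use $|\beta-1|\le2(\beta-1)_+-\log\beta$ and absorb the term $C\varepsilon\Sigma_k$, to find

$$
\Sigma_k\le C(1+T_k+\log\Omega). \tag{4.14}
$$

For small $\varepsilon$, (4.12) then gives

$$
Z_k\le C\Omega^3\exp(-c_0T_k/2). \tag{4.15}
$$

By (4.15) and the second part of Lemma 3,

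$$
\exp(c_0T_{k+1}/2)-\exp(c_0T_k/2)\le\tfrac12c_0\,\omega_k\exp(c_0T_{k+1}/2)\le C\Omega^3 .
$$

Summing yields $T_k\le C\log(2k\Omega)$, and (4.14) gives the same bound for $\Sigma_k$. Since $\prod_{j<k}\beta_j\le\exp\Sigma_k$, $\|q_k\|\le C\|d_k\|$ and $d_1=-q_0$, the estimate (2.3) follows from (4.13).

To prove locking, we show that $\|(v_k)_\perp\|=o(y_k)$. If $T_k\to\infty$, then (4.15) gives $R(v_k)\le V_{k+1}=o(y_k^2)$, which suffices. Otherwise $\Sigma_k$ is bounded, so $\beta_k\to1$ and $\inf_k\rho^{-k}y_k>0$. Each coordinate $i\ge2$ of $v_k$ then satisfies a linear recurrence whose coefficients converge. The limiting characteristic polynomial is

$$
\sigma^2-(1+r\rho-\eta\lambda_i)\sigma+r\rho .
$$

For a single block, (2.2) implies (2.4), so both roots have modulus less than $\rho$ by Section 4.4. Hence $\|(v_k)_\perp\|=o(\rho^k)=o(y_k)$.

Since $y_{k-1}\le Cy_k$, we also have $\|(d_k)_\perp\|=o(y_k)$. The ratio $\langle v_k,\varphi\rangle/\langle d_k,\varphi\rangle=(c\rho+\xi)/\ell$ lies between positive constants. Thus the directions of $v_k$ and $d_k$ approach $\pm\varphi$ with a common sign, while $v_k\to0$. Theorem 2 shows that the run locks. ∎

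*Proof of Theorem 3.* First consider the quadratic model, started at $w$. In case (a), Theorem 1 provides an iteration at which the directions of $v_k$ and $d_k$ are as close as we wish to the same vector $\pm\varphi$. All steps before that iteration are nonzero.

In case (b), (2.4) gives $\ell+\eta\lambda_N>2+2r\rho\ge2$. The negative number $1-\ell$ is therefore the unique eigenvalue of $I-B$ of largest modulus. The same alignment then holds after any sufficiently large number of steps without momentum.

As $t\to0$, we have $t^{-1}\nabla E(tv)\to Av$ locally uniformly. The first finitely many iterates of the true run from $tw$, divided by $t$, thus converge to those of the quadratic model. For small $t$, the true run meets the hypothesis of Theorem 2. ∎

## 5 Conclusion

Adaptive momentum can attain square-root acceleration with constant parameters, through an oscillation that it sets up by itself. The rate this oscillation supports depends on the blocks over which norms are taken. It ranges from Polyak's rate for a single block to the rate of gradient descent for individual weights.

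Our results have three limitations. The accelerated parameters require $\lambda_1$ to relative accuracy of order $\kappa^{-1/2}$, unless a weight is appended as in Section 3.2. The statements for nonlinear networks are local, and concern nondegenerate minima. Finally, without delayed momentum, we have proved locking from almost every direction only for one block, under $\lambda_2\le\lambda_1/2$ and (2.2). We do not know whether (2.4) alone suffices.
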